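\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\gG}{\gamma_{\mathrm{GEO}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title{The Price of a Composite Outcome in Maximin Treatment Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Treatment decisions that concern several symptom domains are usually based on one linear composite of those domains. The DRIFT method of Lu, Fei, Wang and Liu justifies this practice: over a convex on-target set of outcomes, a composite maximizes the worst-case explained variance. However, DRIFT is evaluated by another criterion, the worst-case probability of recommending the correct treatment. We ask how much of this accuracy is lost by insisting on a composite. Write $(1+L)/2$ for the accuracy of the best composite of $K$ latent factors and $(1+V)/2$ for that of the best unrestricted rule, which is a vote among outcomes. For centered Gaussian effects, we prove that the supremum of $V/L$ is exactly $\sqrt{K-1}$ for even $K$ and $K/\sqrt{K+1}$ for odd $K$. We also prove the dimension-free bound $V\le 6L^{2/3}$, and show that the largest possible $V$ has order $\min\{\sqrt K L,L^{2/3}\}$, uniformly in $K$ and $L$. For general covariates without ties, the error of the best composite exceeds the optimal error by a factor of at most $2-2/K$, which is attained. Finally, for Gaussian effects and a continuous global evaluation outcome, DRIFT becomes optimal among all rules when it is run at an explicit smaller radius. With a binary global outcome, all of the extremal losses can be approached.
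\end{abstract}

\section{Introduction}

\subsection{Background}

A psychiatric treatment can relieve one group of symptoms and aggravate another, so the correct decision for a patient depends on the outcome by which it is judged. \citet{lu2026} address this by representing outcomes as linear functions of $K$ latent factors and protecting a convex \emph{on-target set} of them, anchored at a global evaluation outcome (GEO). Their identification theorem shows that the individualized treatment effect (ITE) function with the best worst-case explained variance is the effect on a single linear composite of the factors. The resulting method, DRIFT, treats a patient when this effect is positive.

The headline measure in their simulations and in their analysis of the EMBARC trial is different. It is the proportion of patients for whom the recommendation has the correct sign, minimized over outcomes. Several of the reported values, which refer to external outcomes, are below the $1/2$ that a fair coin attains on every outcome. This raises a question about the form of the rule, separate from its estimation: \emph{is a composite still optimal for worst-case accuracy over the on-target set, and if not, how much can it lose?}

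\subsection{Related Literature}

Maximin effects were introduced by \citet{mb2015}. The closest work on treatment decisions is the maximin projection learning of \citet{shi2018}, who consider both value and the percentage of correct decisions across groups and optimize over linear rules. Proposition~1 of \citet{lu2026} concerns value and also restricts attention to linear rules. Our benchmark is the class of all rules.

In social choice, \citet{feffer2023} and \citet{baharav2026} study how often one linear rule agrees with voters who have linear preferences. The latter prove that the angular mean gives every voter a proportional share of agreement under spherical symmetry, and observe in experiments that a nonlinear rule does better. A recent preprint \citep{dr2027} uses a maximin-correlation score and finds that linear--monotone scores lose nothing for its own criterion, a Gaussian failure probability in pairwise comparisons. \citet{gnt2004} compare a single halfspace with the Bayes vote under a fixed prior. To our knowledge, the worst-case gap over a convex set of linear outcomes has not been determined.

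Two geometric results are direct ancestors of ours. One is the inequality of \citet{steinhagen1922} between the width and the inradius of a convex body; see also \citet{bh1993}. The other is the regression depth theorem, conjectured by \citet{rh1999} and proved by \citet{amenta2000} and \citet{mizera2002}. We indicate below where each enters.

\subsection{Our Contribution}

We determine the price of a composite at the population level. The results fall into three groups.

{\bf Sharp Price under Gaussian Effects:} We find the exact largest factor by which an unrestricted rule can multiply the advantage of the best composite over a coin. This factor grows like $\sqrt K$. Nevertheless, convexity of the on-target set forces a dimension-free bound with the exponent $2/3$, which cannot be improved (Theorem~\ref{thm:main}).

{\bf Sharp Price under General Covariates:} Assuming only that ties have probability zero, we show that the optimal factor for the error probability is $2-2/K$ (Theorem~\ref{thm:general}). This refines the regression depth bound to a comparison that is sharp at every level of optimal accuracy.

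{\bf Consequences for DRIFT:} Under Gaussian effects and a continuous GEO, an explicit reduction of the radius makes DRIFT optimal among all rules (Theorem~\ref{thm:radius}). For a binary GEO, no choice of radius or of weights can achieve this in general (Proposition~\ref{prop:binary}).

\subsection{Outline of the Paper}

Section~\ref{sec:frame} defines the accuracy problem and characterizes when a composite solves it. Section~\ref{sec:theory} states the sharp bounds, Section~\ref{sec:drift} applies them to DRIFT, and Section~\ref{sec:disc} discusses their limits. All theorems and propositions are proved in the Supplementary Material that follows.

\section{Conceptual Framework}\label{sec:frame}

\subsection{Problem formulation}

We use the model of \citet{lu2026}. A subject with covariates $\X$ and randomized treatment $A\in\{0,1\}$ has latent factors $\Z=f^{(A)}(\X)+\epsilon^{(A)}\in\R^K$, where $K\ge2$ and the noise is centered and independent of $\X$. Let
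\[
\T=f^{(1)}(\X)-f^{(0)}(\X)
\]
be the vector of factor-wise ITEs. The ITE on the outcome $\gamma^\top\Z-\zeta$ is $\gamma^\top\T$. Let $d(\gamma)$ be the excess loss of this outcome as a predictor of the GEO, minimized over $\zeta$. The loss is squared error for a continuous GEO and logistic for a binary one. The on-target set is $\Gamma(\delta)=\{\gamma:d(\gamma)\le\delta\}$. The DRIFT weight at radius $\delta$ minimizes $\gamma^\top\Xi\gamma$ over $\Gamma(\delta)$, where $\Xi=\EE[\T\T^\top]$.

We call $\Gamma\subset\R^K$ \emph{regular} if it is nonempty, compact and convex and $0\notin\Gamma$. This covers a bounded $\Gamma(\delta)$ with $0\le\delta<d(0)$. It also covers the convex hull of the observed item loadings whenever that hull excludes the origin. We consider two conditions on the effects.

\begin{Assumption}\label{a1}
$\PP(\gamma^\top\T=0)=0$ for every $\gamma\ne0$.
\end{Assumption}

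\begin{Assumption}\label{a2}
$\T\sim N(0,\Xi)$ with $\Xi$ positive definite.
\end{Assumption}

Assumption~\ref{a2} implies Assumption~\ref{a1}. It holds in the setting of Proposition~1 of \citet{lu2026} under their Assumption~5.

\subsection{Maximin accuracy}

A \emph{rule} is a measurable map $r:\R^K\to[-1,1]$ that assigns treatment with probability $\{1+r(\T)\}/2$. Its accuracy for the outcome $\gamma$ is $\{1+h(r,\gamma)\}/2$, where
\[
h(r,\gamma)=\EE\big[r(\T)\sgn(\gamma^\top\T)\big]
\]
is its \emph{advantage} over a fair coin. A \emph{composite rule} has the form $r_\beta(\T)=\sgn(\beta^\top\T)$ for some $\beta\neq0$, not necessarily in $\Gamma$. We compare
\[
V(\Gamma)=\sup_r\min_{\gamma\in\Gamma}h(r,\gamma)
\qquad\text{and}\qquad
L(\Gamma)=\max_{\beta\ne0}\min_{\gamma\in\Gamma}h(r_\beta,\gamma),
\]
and omit $\Gamma$ when it is clear. Plainly $V\ge\max\{L,0\}$. A standard application of the minimax theorem \citep{sion1958} describes the optimal rules.

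\begin{Proposition}[Identification]\label{prop:vote}
Let Assumption~\ref{a1} hold and let $\Gamma$ be regular. For a probability measure $\mu$ on $\Gamma$, put $Q_\mu(\T)=\int\sgn(\gamma^\top\T)\,d\mu(\gamma)$. Then $V=\min_\mu\EE|Q_\mu(\T)|$, and an optimal rule exists. For any optimal $r$ and any minimizing $\mu$, we have $rQ_\mu=|Q_\mu|$ almost surely and $h(r,\gamma)=V$ for $\mu$-almost every $\gamma$.
\end{Proposition}

Thus, apart from ties, an optimal rule lets the on-target outcomes vote and follows the weighted majority. A composite averages the effects before taking a sign, whereas a vote averages the signs.

\begin{Remark}\label{rem}
A rule that uses other covariates or auxiliary randomness has the same advantages as its conditional expectation given $\T$, or given $\T/\|\T\|$. In particular, centered elliptical effects without an atom at the origin give the same $V$ and $L$ as Gaussian effects with the same scatter matrix. Randomization does not increase $V$ either. Under Assumption~\ref{a1}, $\T$ has no atoms, so Lyapunov's convexity theorem provides a $\pm1$-valued rule that matches $r$ on any finite net of $\Gamma$.
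\end{Remark}

\subsection{Geometric interpretation}\label{sec:geom}

Under Assumption~\ref{a2}, measure angles in the inner product $\beta^\top\Xi\gamma$. Two outcomes then disagree with probability $\angle(\beta,\gamma)/\pi$. The best composite is the axis of the narrowest circular cone containing $\Gamma$, and this cone has half-angle $\pi(1-L)/2$. Whether the axis can be beaten depends on how $\Gamma$ touches the cone.

\begin{Theorem}\label{thm:equal}
Let Assumption~\ref{a2} hold and let $\Gamma$ be regular. Then $V=L$ if and only if $\Gamma$ touches its narrowest enclosing circular cone along two opposite rays, that is, $\angle(\gamma,\gamma')=\pi(1-L)$ for some $\gamma,\gamma'\in\Gamma$.
\end{Theorem}

For example, let $\T\sim N(0,I_3)$ and let $\Gamma$ be the probability simplex. The best composite has equal weights and accuracy $1/2+\pi^{-1}\arcsin(3^{-1/2})\approx0.696$. The majority of the three signs $\sgn T_j$ has accuracy at least $0.75$ on all of $\Gamma$. Indeed, given $|T_1|,|T_2|,|T_3|$, the function $\sgn(\gamma^\top\T)$ is almost surely either one of these three independent signs or their majority.

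\section{Theoretical Properties}\label{sec:theory}

\subsection{Gaussian Effects}

For $0<\ell<1$, let $V_K(\ell)$ be the supremum of $V(\Gamma)$ over regular $\Gamma\subset\R^K$ with $L(\Gamma)=\ell$. Under Assumption~\ref{a2} it does not depend on $\Xi$. Put
\[
\kappa_K=\sqrt{K-1}\quad(K\text{ even}),\qquad \kappa_K=\frac{K}{\sqrt{K+1}}\quad(K\text{ odd}).
\]
The following is our main result.

\begin{Theorem}\label{thm:main}
Let Assumption~\ref{a2} hold.
\begin{enumerate}
\item[(i)] Every regular $\Gamma$ satisfies $V\le\min\{\kappa_KL,\ 6L^{2/3}\}$.
\item[(ii)] For every $K\ge2$, $\lim_{\ell\downarrow0}V_K(\ell)/\ell=\kappa_K$.
\item[(iii)] For every $K\ge2$ and $0<\ell<1$, $V_K(\ell)\ge10^{-3}\min\{\sqrt K\,\ell,\ \ell^{2/3}\}$.
\end{enumerate}
Consequently $\sup_\Gamma V/L=\kappa_K$, and $V_K(\ell)\asymp\min\{\sqrt K\,\ell,\ell^{2/3}\}$ with universal constants.
\end{Theorem}

A composite is therefore always optimal with two latent factors. With three factors a vote can multiply its advantage by up to $3/2$. With four, the number fitted to EMBARC, the factor is $\sqrt3$. The extremal sets are simplices, so they arise from at most $K$ observed items.

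The bound $V\le\kappa_KL$ is a spherical form of Steinhagen's inequality and uses only two outcomes at a time. Part (ii) shows that a single rule can asymptotically meet this two-outcome bound against the whole simplex. The dimension-free bound needs more than pairs: for $\T\sim N(0,I_K)$ and the probability simplex, pairs give only $V\le1/2$, although $L$ has order $K^{-1/2}$. Our proof averages randomly chosen worst-case outcomes. Convexity keeps the average on target, and averaging makes its distribution nearly symmetric, so that its votes nearly cancel. Convexity cannot be dropped. For three outcomes whose directions are close to a planar configuration at $120^\circ$, every composite has advantage at most about $0$, while their majority has advantage about $1/3$.

\subsection{General Covariates}

Without Assumption~\ref{a2}, every composite may do worse than a coin. We therefore compare the worst-case error probabilities $(1-L)/2$ and $(1-V)/2$.

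\begin{Theorem}\label{thm:general}
Under Assumption~\ref{a1}, every regular $\Gamma$ satisfies
\[
1-L\le\Big(2-\frac2K\Big)(1-V),
\]
and a composite achieving this bound can be chosen in $\Gamma$. For every $K\ge2$ and $p\in[0,1)$, there are a law satisfying Assumption~\ref{a1} and a regular ellipsoid for which $V=p$ and equality holds.
\end{Theorem}

Since $V\ge0$, some composite has accuracy at least $1/K$. This consequence is the regression depth theorem for continuous distributions, expressed in our notation. As in \citet{amenta2000}, the proof rests on a fixed point. The additional step is a prior on $\Gamma$ for which that fixed point is a Bayes rule.

\section{Application to DRIFT}\label{sec:drift}

\subsection{Continuous GEO}

For squared error, $d(\gamma)=(\gamma-\gG)^\top S(\gamma-\gG)$, where $\gG$ is the population regression slope of the GEO on $\Z$ and $S=\mathrm{Cov}(\Z)$ is assumed positive definite. Define the ridge path and its penalized loss by
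\[
\gamma_\lambda=(S+\lambda\Xi)^{-1}S\gG,\qquad \Psi(\lambda)=d(\gamma_\lambda)+\lambda\gamma_\lambda^\top\Xi\gamma_\lambda .
\]
DRIFT at radius $\delta$ selects the point of this path with $d(\gamma_\lambda)=\delta$. The most accurate rule is obtained by counting the penalty as part of the radius.

\begin{Theorem}\label{thm:radius}
Let Assumption~\ref{a2} hold, let the GEO be continuous, and let $0<\delta<d(0)$. The equation $\Psi(\lambda)=\delta$ has a unique positive solution $\lambda^\circ$. The composite $\gamma_{\lambda^\circ}$ maximizes worst-case accuracy over $\Gamma(\delta)$ among all rules. It is the DRIFT weight at radius $\delta^\circ=d(\gamma_{\lambda^\circ})$, and
\[
\delta^2/d(0)\le\delta^\circ<\delta .
\]
The DRIFT rule at the nominal radius $\delta$ is optimal if and only if $S\gG$ and $\Xi\gG$ are proportional.
\end{Theorem}

The correction requires solving one monotone scalar equation, and its effect can be large. Take $\Xi=I_2$ and a sufficiently thin ellipse around the segment from $(\eta,0)$ to $(0,1)$. Any nondegenerate ellipse is an on-target set for a suitable noise covariance, GEO and radius. As $\eta\to0$, the point nearest the origin tends in direction to $(1,0)$. The worst-case accuracy of DRIFT then tends to $1/2$, while that of the corrected rule tends to $3/4$.

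\subsection{Binary GEO}

The numerical work of \citet{lu2026} uses a binary GEO. In that case on-target sets have no special structure that a composite could exploit.

\begin{Proposition}\label{prop:binary}
Fix the law of $(\X,A)$ and integrable $f^{(0)}(\X),f^{(1)}(\X)$ satisfying Assumption~\ref{a1}. For every regular $\Gamma$ and $\eta>0$, there are a centered, finitely supported noise distribution, a binary GEO following a logistic model in $\Z$, and a radius $\delta$ such that $\Gamma(\delta)$ is regular and
\[
|V(\Gamma(\delta))-V(\Gamma)|+|L(\Gamma(\delta))-L(\Gamma)|\le\eta .
\]
\end{Proposition}

Hence the constant $\kappa_K$, the exponent $2/3$ and the factor $2-2/K$ remain optimal for on-target sets generated by a correctly specified binary GEO.

\section{Discussion}\label{sec:disc}

The optimality of a composite depends on the criterion. It holds for explained variance, while for accuracy under Gaussian effects it holds exactly in the situation of Theorem~\ref{thm:equal}. Accuracy ignores the size of an effect, so our results do not imply that voting improves expected clinical benefit. They quantify what is given up when accuracy is the stated goal.

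Our analysis treats the effects and the on-target set as known, and we have not reanalyzed the trial data. Effects with a nonzero mean fall under Theorem~\ref{thm:general} but not under the Gaussian results. The constants $6$ and $10^{-3}$ have not been optimized, and we leave open the best constant in the two-thirds bound.

\appendix
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\setcounter{subsection}{0}
\section*{Supplementary Material}

\subsection{Preliminaries}

Norms of vectors, matrices and tensors are Euclidean (Frobenius), and $\sgn0=0$. Let $\CC=\{c\gamma:c>0,\gamma\in\Gamma\}$. This cone excludes $0$ and contains every nonzero nonnegative combination of its elements. Advantages are scale invariant, so $\CC$ may replace $\Gamma$ in the definitions of $V$ and $L$.

Let $D(\beta,\gamma)=\PP\{\sgn(\beta^\top\T)\ne\sgn(\gamma^\top\T)\}$. Under Assumption~\ref{a1}, dominated convergence shows that $D$ is continuous on pairs of nonzero vectors. For every rule,
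\begin{equation}\label{eq:basic}
|h(r,\beta)-h(r,\gamma)|\le2D(\beta,\gamma),\qquad h(r,\beta)+h(r,\gamma)\le2-2D(\beta,\gamma).
\end{equation}

Whenever Assumption~\ref{a2} is in force, we replace $(\T,\gamma)$ by $(\Xi^{-1/2}\T,\Xi^{1/2}\gamma)$ and so take $\Xi=I_K$. Then $D=\angle/\pi$, and $h(r_\beta,\gamma)=(2/\pi)\arcsin(\beta^\top\gamma)$ for unit vectors. By \eqref{eq:basic},
\begin{equation}\label{eq:pair}
V\le1-\angle(\gamma,\gamma')/\pi\qquad(\gamma,\gamma'\in\CC).
\end{equation}
Let $\varphi$ be the standard normal density and $H_\alpha$ the probabilists' Hermite polynomials. For a standard Gaussian vector $\G$ and a unit vector $z$, the identity $\EE[H_\alpha(\G)\mid z^\top\G]=z^\alpha H_{|\alpha|}(z^\top\G)$ gives
\begin{equation}\label{eq:hermite}
\EE[H_\alpha(\G)\sgn(z^\top\G)]=2\varphi(0)H_{|\alpha|-1}(0)\,z^\alpha\qquad(|\alpha|\text{ odd}).
\end{equation}
The coefficient of $z^\alpha$ is nonzero. This expresses the classical injectivity of the hemispherical transform on odd measures; see \citet{rubin1999}.

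\begin{Lemma}\label{lem}
Let $\T\sim N(0,I_K)$ and let $\Gamma$ be regular. Then $L>0$, and the best composite has a unique unit direction $b$. If $L<1$ and $t=\tan(\pi L/2)$, there are unit vectors $v_1,\dots,v_K\perp b$ and probability weights $w_i$ with
\[
tb+v_i\in\CC,\qquad \sum_iw_iv_i=0 .
\]
Moreover, if $\omega\in\{\pm1\}^K$ and $z=\sum_i\omega_iw_iv_i\ne0$, then
\begin{equation}\label{eq:signs}
V\le\frac2\pi\arctan\frac{t}{\|z\|}.
\end{equation}
\end{Lemma}

\noindent\emph{Proof.} Let $U$ be the compact set of unit vectors in $\CC$. Let $mb$, with $\|b\|=1$, be the point of $\conv U\subset\CC$ nearest the origin, so that $m>0$. Then $b^\top u\ge m$ on $U$, while any unit $\beta$ has $\min_{u\in U}\beta^\top u\le m\beta^\top b$. Thus $b$ is the unique optimizer and $L=(2/\pi)\arcsin m$. By Carath\'eodory's theorem in the hyperplane $b^\top u=m$, the point $mb$ is a convex combination of $K$ points of $U$ in that hyperplane, with repetitions allowed. Dividing these points by $\sqrt{1-m^2}$ gives the vectors $tb+v_i$.

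Put $\bar\omega=\sum_iw_i\omega_i$. The two vectors $\sum_i(1\pm\omega_i)w_i(tb+v_i)=(1\pm\bar\omega)tb\pm z$ lie in $\CC$. The angle between them is
\[
\pi-\arctan\frac{(1+\bar\omega)t}{\|z\|}-\arctan\frac{(1-\bar\omega)t}{\|z\|}\ \ge\ \pi-2\arctan\frac t{\|z\|},
\]
by concavity. Now apply \eqref{eq:pair}. \hfill$\square$

\subsection{Proofs of Proposition~\ref{prop:vote} and Theorem~\ref{thm:equal}}

\emph{Proposition~\ref{prop:vote}.} The rules form a convex, weak-$*$ compact subset of $L^\infty$, and the probability measures on $\Gamma$ form a convex, weakly compact set. The payoff $\int h(r,\gamma)\,d\mu=\EE[rQ_\mu]$ is bilinear and separately continuous. By Sion's theorem, such a payoff on two compact convex sets has a saddle point. This gives existence and the formula for $V$. For optimal $r$ and $\mu$, the chain $V\le\int h(r,\gamma)\,d\mu=\EE[rQ_\mu]\le\EE|Q_\mu|=V$ gives the remaining claims. \hfill$\square$

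\medskip\noindent\emph{Theorem~\ref{thm:equal}.} Sufficiency follows from \eqref{eq:pair}, and the case $L=1$ is trivial. Suppose that $V=L<1$, and apply Proposition~\ref{prop:vote} to the optimal rule $r_b$. Then $\mu$-almost every $\gamma$ is a positive multiple of $tb+v$ for a unit vector $v\perp b$. Let $\nu$ be the law of $v$, and write $\T=G_0b+\G$ with $\G\perp b$. We have
\[
\int\sgn(tG_0+v^\top\G)\,d\nu(v)\ge0\quad\text{almost surely on }\{G_0>0\}.
\]
By Fubini's theorem, for almost every $\G$ this holds for almost every $G_0>0$, and also $\nu\{v:v^\top\G=0\}=0$. Letting $G_0\downarrow0$ shows that $\int\sgn(v^\top\G)\,d\nu\ge0$ almost surely. This function of $\G$ is odd, so it vanishes almost surely. By \eqref{eq:hermite}, all odd moments of the compactly supported measure $\nu$ vanish, and hence $\nu$ is symmetric. For $v$ in its support, both $tb+v$ and $tb-v$ lie in $\CC$, and their angle is $\pi-2\arctan t=\pi(1-L)$. \hfill$\square$

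\subsection{Proof of Theorem~\ref{thm:main}(i)}

We may assume $L<1$, and we use the notation of Lemma~\ref{lem}.

\medskip\noindent\textbf{The bound $\kappa_KL$.} Choose $\omega$ uniformly among the sign vectors with $\lfloor K/2\rfloor$ positive entries. For $i\ne j$ we have $\EE[\omega_i\omega_j]=-c$, where $c=1/(K-1)$ for even $K$ and $c=1/K$ for odd $K$. Since $\sum_iw_iv_i=0$,
\[
\EE\Big\|\sum_i\omega_iw_iv_i\Big\|^2=(1+c)\sum_iw_i^2\ge\frac{1+c}K=\kappa_K^{-2}.
\]
Hence \eqref{eq:signs} gives $V\le(2/\pi)\arctan(\kappa_Kt)\le\kappa_KL$.

\medskip\noindent\textbf{The bound $6L^{2/3}$.} We prove that
\begin{equation}\label{eq:key}
V\le 5/k+t\sqrt k\qquad\text{for every integer }k\ge1 .
\end{equation}
This suffices. If $L\le1/2$, then $t\le2L$, and the choice $k=\lceil3L^{-2/3}\rceil\le4L^{-2/3}$ gives $V\le(5/3+4)L^{2/3}$. If $L>1/2$, then $6L^{2/3}>1$.

Let $v$ equal $v_i$ with probability $w_i$, and let primes denote independent copies. Put $\Sigma=\EE[vv^\top]$ and $\sigma^2=\|\Sigma\|^2=\EE(v^\top v')^2$.

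\medskip\noindent\emph{Case 1: $\sigma^2\ge1/k$.} We use the Gaussian rounding argument behind the little Grothendieck inequality \citep[see][]{pisier2012}. The vector $z(\T)=\sum_iw_iv_i\sgn(v_i^\top\T)$ satisfies $\EE[z(\T)\T^\top]=\sqrt{2/\pi}\,\Sigma$. Bessel's inequality, applied to each coordinate, gives $\EE\|z(\T)\|^2\ge2\sigma^2/\pi$. Some sign vector therefore has $\|z\|^2\ge2/(\pi k)$, and \eqref{eq:signs} yields $V\le t\sqrt k$.

\medskip\noindent\emph{Case 2: $\sigma^2<1/k$.} Let $W=k^{-1/2}\sum_{l=1}^kv^{(l)}$, where the $v^{(l)}$ are independent copies of $v$. Then $W+t\sqrt k\,b\in\CC$. If $W\neq0$, this vector makes an angle of at most $t\sqrt k/\|W\|$ with $W$. For an optimal rule $r$, \eqref{eq:basic} gives
\[
V\|W\|^3\le\|W\|^3h(r,W)+t\sqrt k\,\|W\|^2,
\]
which also holds when $W=0$. We have $\EE\|W\|^2=1$ and so $\EE\|W\|^3\ge1$. Taking expectations and applying the Cauchy--Schwarz inequality,
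\begin{equation}\label{eq:Q}
V\le\{\EE Q(\T)^2\}^{1/2}+t\sqrt k,\qquad Q(x)=\EE\big[\|W\|^3\sgn(W^\top x)\big].
\end{equation}
Let $\rho$ be the cosine of the angle between $W$ and $W'$. Integrands below are set to zero when $W$ or $W'$ vanishes. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2<7/6+0.41$, so $\arcsin\rho\le\rho+\rho^3/6+0.41\rho^4$ on $[-1,1]$. Therefore
\begin{align}
\frac\pi2\,\EE Q(\T)^2&=\EE\big[\|W\|^3\|W'\|^3\arcsin\rho\big]\notag\\
&\le\big\|\EE[\|W\|^2W]\big\|^2+\frac16\big\|\EE W^{\otimes3}\big\|^2+0.41\,\Big\|\EE\frac{W^{\otimes4}}{\|W\|}\Big\|^2.\label{eq:three}
\end{align}
Since $\EE v=0$, we have $\EE W^{\otimes3}=k^{-1/2}\EE v^{\otimes3}$. Contracting two indices and using $\|v\|=1$ gives $\EE[\|W\|^2W]=k^{-1/2}\EE v=0$. This cancellation is the reason for the weight $\|W\|^3$. Also,
\[
\|\EE W^{\otimes3}\|^2=k^{-1}\EE(v^\top v')^3\le\sigma^2/k\le k^{-2}.
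\]

It remains to bound the last term of \eqref{eq:three}. The tensor $\EE W^{\otimes4}$ equals $k^{-1}\EE v^{\otimes4}$ plus $(1-1/k)$ times the sum of three index permutations of $\Sigma\otimes\Sigma$. Its norm is thus at most $1/k+3\sigma^2\le4/k$. Because $(W^\top W')^4\ge0$,
\[
\Big\|\EE\Big[\frac{W^{\otimes4}}{\|W\|};\,\|W\|\ge\tfrac12\Big]\Big\|^2\le4\,\EE(W^\top W')^4=4\|\EE W^{\otimes4}\|^2\le(8/k)^2 .
\]
Next, $\mathrm{Var}(\|W\|^2)=2(1-1/k)\sigma^2\le2/k$, so $\PP(\|W\|<1/2)\le4/k$ by Chebyshev's inequality. On this event $W^{\otimes4}/\|W\|$ has norm at most $1/8$. Altogether $\|\EE[W^{\otimes4}/\|W\|]\|\le8.5/k$, and
\[
\EE Q(\T)^2\le\frac2\pi\Big(\frac16+0.41\times8.5^2\Big)k^{-2}<25k^{-2}.
\]
With \eqref{eq:Q}, this proves \eqref{eq:key}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}

Both parts use the same sets. For $2\le n\le K$, let $E_n=\{z\in\R^n:\sum_jz_j=0\}$, and embed $\R\times E_n$ isometrically in $\R^K$. For $t>0$ define
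\[
\Gamma_{n,t}=\conv\{(t,v_i):i\le n\},\qquad v_i=\sqrt{\frac n{n-1}}\,\Big(e_i-\frac{\mathbf 1}n\Big).
\]
The $v_i$ are unit vectors with sum zero. As in Lemma~\ref{lem}, the best composite is $(1,0)$ and $L(\Gamma_{n,t})=(2/\pi)\arctan t$. If $(s,z)=\sum_ic_i(t,v_i)$ with $c_i\ge0$, then $z_j=\sqrt{n/(n-1)}\,\{c_j-s/(tn)\}$. Every point of the cone therefore satisfies
\begin{equation}\label{eq:cone}
s\ge t\,g(z)\ge0,\qquad g(z)=\sqrt{n(n-1)}\,\max_j(-z_j).
\end{equation}
After adding one independent Gaussian coordinate, which Remark~\ref{rem} permits, we may write the effect on $(s,z)$ as $sG_0+z^\top\G$ with $(G_0,\G)\sim N(0,I_{n+1})$.

\medskip\noindent\textbf{Part (ii).} Take $n=K$. A unit vector $z\in E_K$ satisfies
\[
K=\sum_{i<j}(z_i-z_j)^2\le\lfloor K^2/4\rfloor\big(\max_jz_j-\min_jz_j\big)^2,
\]
because a convex function on a cube is maximized at a vertex. It follows that $g(z)+g(-z)\ge2\kappa_K$. Fix $\eta>0$. By the Stone--Weierstrass theorem, some odd polynomial $P$ is within $\eta$ of $\{g(z)-g(-z)\}/2$ on the unit sphere of $E_K$. Then $g-P\ge\kappa_K-\eta$ on that sphere. By \eqref{eq:hermite}, there is a polynomial $\psi$ with
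\[
2\varphi(0)\,\EE[\psi(\G)\sgn(z^\top\G)]=\frac2\pi P(z)\qquad(\|z\|=1).
\]
Consider the rule $r^{(t)}=\sgn\{G_0-t\psi(\G)\}$. Subtracting the rule $\sgn G_0$ and integrating over $G_0$ shows that its advantage at a unit vector $(s,z)$ is
\[
\frac2\pi\arcsin s-2t\,\EE\Big[\psi(\G)\int_0^1\varphi\{ty\psi(\G)\}\sgn\{sty\psi(\G)+z^\top\G\}\,dy\Big].
\]
The second term is $O(t)$, uniformly in $(s,z)$.

Let $(s_t,z_t)$ be a unit vector of the cone that minimizes this advantage, and let $h_t$ be the minimum. Any sequence $t\downarrow0$ has a subsequence along which $(s_t,z_t)\to(s,z)$. If $s>0$, then $h_t/t\to\infty$. If $s=0$, then $\|z\|=1$, and \eqref{eq:cone} with dominated convergence gives
\[
\liminf h_t/t\ge\frac2\pi\{g(z)-P(z)\}\ge\frac2\pi(\kappa_K-\eta).
\]
Since $L(\Gamma_{K,t})\sim2t/\pi$ and $\eta$ is arbitrary, $\liminf_{\ell\downarrow0}V_K(\ell)/\ell\ge\kappa_K$. Part (i) supplies the reverse inequality.

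\medskip\noindent\textbf{Part (iii).} We first show that
\begin{equation}\label{eq:lower}
V(\Gamma_{n,t})\ge t\sqrt n/600\qquad\text{whenever }tn^{3/2}\le1 .
\end{equation}
By \eqref{eq:cone}, an outcome with small $s$ has no large negative coordinate $z_j$. We exploit this with a bounded rule whose advantage behaves like $\sum_jz_j^3$. Boundedness comes from the product device of \citet{sz1947}. Put $\varepsilon=tn/100\le1/(100\sqrt n)$ and
\[
\chi(x)=e^2\sin2x-2e^{1/2}\sin x,\qquad R=\operatorname{Im}\prod_{j=1}^n\{1+\mathrm i\varepsilon\chi(G_j)\}.
\]
Since $|\chi|<11$, we have $|R|\le(1+121\varepsilon^2)^{n/2}\le2$. Direct integration gives $\EE[\chi(G_1)e^{\mathrm ixG_1}]=\mathrm ie^{-x^2/2}q(x)$, where
\[
q(x)=\sinh2x-2\sinh x=4\sinh(x)\sinh^2(x/2).
\]
From $1\le\sinh(x)/x\le e^{x^2/6}$ and $|x|e^{-x^2/12}\le3/2$, we obtain
\begin{equation}\label{eq:q}
1\le q(x)/x^3\le e^{x^2/4},\qquad |q(x)|\le\tfrac32x^2e^{x^2/3}.
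\end{equation}

Fix a unit vector $(s,z)$ in the cone. We use $\sgn x=(2/\pi)\int_0^\infty\sin(yx)\,dy/y$, whose partial integrals are uniformly bounded. Expanding the product gives
\[
\EE[R\sgn(sG_0+z^\top\G)]=\frac2\pi\sum_{I\subset\{1,\dots,n\},\ |I|\text{ odd}}\varepsilon^{|I|}\int_0^\infty e^{-y^2/2}\prod_{j\in I}q(yz_j)\,\frac{dy}y .
\]
We have $\sum_{|I|=m}\prod_{j\in I}z_j^2\le1/m!$. By \eqref{eq:q}, the terms with $|I|=m$ thus have total absolute value at most
\[
\frac2\pi\,\frac{(3\varepsilon/2)^m}{m!}\int_0^\infty e^{-y^2/6}y^{2m-1}\,dy=\frac{(9\varepsilon)^m}{\pi m}.
\]
The sum of these bounds over $m\ge3$ is at most $100\varepsilon^3\le0.01\,\varepsilon/\sqrt n$.

Again by \eqref{eq:q}, the term $I=\{j\}$ equals $\varepsilon\theta_jz_j^3$ with $0.79<\sqrt{2/\pi}\le\theta_j\le4/\sqrt\pi<2.26$. H\"older's inequality and \eqref{eq:cone} give
\[
\sum_j|z_j|^3\ge\frac{\|z\|^3}{\sqrt n}\ge\frac{1-2s}{\sqrt n},\qquad
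\sum_{z_j<0}|z_j|^3\le\max_j(-z_j)\le\frac{\sqrt2\,s}{tn}.
\]
Since $\sum_j\theta_jz_j^3\ge0.79\sum_j|z_j|^3-3.05\sum_{z_j<0}|z_j|^3$, we conclude that
\[
\EE[R\sgn(sG_0+z^\top\G)]\ge\frac{\varepsilon}{\sqrt n}(0.78-1.58s)-\frac{s}{20}\ge\frac{0.78\,\varepsilon}{\sqrt n}-\frac s{10}.
\]
The rule $r=\frac12\sgn G_0+\frac14R$ takes values in $[-1,1]$. Its advantage is at least $s/\pi-s/40+0.78\,\varepsilon/(4\sqrt n)\ge t\sqrt n/600$, which proves \eqref{eq:lower}.

Given $\ell$, set $t=\tan(\pi\ell/2)\ge\ell$. If $t^{-2/3}\ge2$, take $n=\min\{K,\lfloor t^{-2/3}\rfloor\}\ge\frac12\min\{K,t^{-2/3}\}$. Then \eqref{eq:lower} gives $V_K(\ell)\ge\min\{\sqrt K\,t,t^{2/3}\}/(600\sqrt2)$, which suffices. Otherwise $\ell>1/5$, and $V_K(\ell)\ge\ell\ge\ell^{2/3}/2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:general}}

\textbf{The inequality.} The correspondence $\beta\mapsto\conv\{\arg\max_{\gamma\in\Gamma}D(\beta,\gamma)\}$ on the compact convex set $\Gamma$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\beta$. Put $e=\max_{\gamma\in\Gamma}D(\beta,\gamma)$. By Carath\'eodory's theorem for cones, $\beta=\sum_{i=1}^Kc_i\gamma_i$ with $c_i\ge0$, $\gamma_i\in\Gamma$ and $D(\beta,\gamma_i)=e$. Almost surely, at least one $\gamma_i^\top\T$ has the same sign as $\beta^\top\T$.

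Let $\mu$ put mass $1/(2K-2)$ on each $\gamma_i$, counted with multiplicity, and the remaining mass on $\beta$. The mass that disagrees with $\beta$ is almost surely at most $1/2$, so $|Q_\mu|=r_\beta Q_\mu$. Hence
\[
V\le\EE|Q_\mu|=\int h(r_\beta,\gamma)\,d\mu(\gamma)=1-\frac{K}{K-1}\,e .
\]
Since $1-L\le2e$, the inequality follows.

\medskip\noindent\textbf{Sharpness.} We use the moment curve, familiar from extremal examples for regression depth. Let $\T=(1,\xi,\dots,\xi^{K-1})^\top$, and identify $\gamma$ with a polynomial of degree at most $K-1$. Let $\mathcal P$ consist of those polynomials that satisfy $\gamma(2)=1$ and have all their roots in $[0,3/2]$. This is a bounded subset of a hyperplane, so it lies in a nondegenerate ellipsoid $\Gamma\subset\{\gamma:\gamma(2)\ge1/2\}$. For some $\eta>0$, every member of $\Gamma$ is positive on $[2,2+\eta]$. Let $\xi$ be uniform on this interval with probability $p$, and uniform on $[0,1]$ otherwise. Assumption~\ref{a1} holds, and the rule $r=\mathbf 1\{\xi\ge2\}$ shows that $V\ge p$.

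Every sign pattern on $[0,1]$ with at most $K-2$ changes occurs in $\mathcal P$: place roots at the changes and, if the signs must be reversed, one more root at $3/2$. Now take any $\beta\ne0$. If it has at most $K-2$ sign changes in $(0,1)$, its opposite pattern occurs in $\mathcal P$. Otherwise it has exactly $K$ intervals of constant sign, and reversing the shortest leaves a pattern with at most $K-2$ changes. In both cases, some $\gamma\in\mathcal P$ disagrees with $\beta$ on a subset of $[0,1]$ of length at least $1-1/K$. Thus
\[
1-L\ge(2-2/K)(1-p)\ge(2-2/K)(1-V)\ge1-L,
\]
so $V=p$ and equality holds. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:radius}}

Choose coordinates with $\Xi=I_K$ and $S=\mathrm{diag}(s_1,\dots,s_K)$, and write $\gG=(g_j)$. Then
\[
\gamma_{\lambda,j}=\frac{s_jg_j}{s_j+\lambda},\qquad
d(\gamma_\lambda)=\sum_js_jg_j^2\Big(\frac{\lambda}{s_j+\lambda}\Big)^2,\qquad
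\Psi(\lambda)=\sum_js_jg_j^2\frac{\lambda}{s_j+\lambda}.
\]
Both $d(\gamma_\lambda)$ and $\Psi(\lambda)$ increase strictly and continuously from $0$ to $d(0)$, so $\lambda^\circ$ exists and is unique. Comparing terms gives $\delta^\circ<\delta$, and the Cauchy--Schwarz inequality gives $\delta^2\le d(0)\delta^\circ$. Since $\gamma_\lambda$ minimizes $d(\gamma)+\lambda\|\gamma\|^2$, it is the DRIFT weight at radius $d(\gamma_\lambda)$.

Put $\beta=\gamma_{\lambda^\circ}\in\Gamma(\delta)$ and $c=d(0)-\delta>0$. We identify $\beta$ as the axis of the tangent cone to the ellipsoid, a classical object in the geometry of quadrics. Minimizing $d$ along a line through the origin shows that
\[
\CC\cup(-\CC)=\{x\ne0:x^\top Bx\ge0\},\qquad B=S\gG\gG^\top S-cS .
\]
The sets $\CC$ and $-\CC$ are convex and lie strictly on opposite sides of the hyperplane $\gG^\top Sx=0$. They are therefore the two connected components of this set. The formulas above give $\gG^\top S\beta=d(0)-\Psi(\lambda^\circ)=c$, and so
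\[
B\beta=cS(\gG-\beta)=c\lambda^\circ\beta .
\]
The reflection $F=2\beta\beta^\top/\|\beta\|^2-I_K$ thus commutes with $B$. It fixes $\beta\in\CC$, so it preserves $\CC$.

Let $\gamma\in\Gamma(\delta)$ make the largest angle $\theta$ with $\beta$. The vector $\gamma+F\gamma$ is a multiple of $\beta$ and lies in $\CC$, so $\theta<\pi/2$. Hence $\angle(\gamma,F\gamma)=2\theta$, and \eqref{eq:pair} gives $V\le1-2\theta/\pi$. The right side is the worst-case advantage of $r_\beta$, which is therefore optimal among all rules.

The nominal DRIFT weight is $\gamma_{\lambda^*}$ for some $\lambda^*>\lambda^\circ$. By the uniqueness in Lemma~\ref{lem}, it is optimal exactly when it is proportional to $\gamma_{\lambda^\circ}$. The map $s\mapsto(s+\lambda^*)/(s+\lambda^\circ)$ is injective, so this happens exactly when $s_j$ is constant on $\{j:g_j\ne0\}$. That is the stated condition. \hfill$\square$

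\subsection{Proof of Proposition~\ref{prop:binary}}

By \eqref{eq:basic} and the uniform continuity of $D$ on pairs of unit vectors, $V$ and $L$ depend continuously on the set of unit vectors of $\CC$ in the Hausdorff metric. We may therefore assume that $\Gamma$ is a polytope with an interior point $\gamma_0$. Write
\[
\CC\cup\{0\}=\{\gamma:u_j^\top\gamma\ge0,\ j\le N\},\qquad u_j^\top\gamma_0=1 .
\]
The $u_j$ span $\R^K$ because the cone contains no line. Let $\epsilon$ be uniform on $\{\pm u_j\}$ and independent of $(\X,A)$. For $c\ge0$ and $M>0$, consider $\Z_c=cf^{(A)}(\X)+\epsilon$ and a binary GEO with conditional log-odds $M\gamma_0^\top\Z_c$.

Let $k_M(x)$ be the Kullback--Leibler divergence of the Bernoulli law with log-odds $M$ from the one with log-odds $x$. This function is nonnegative, convex and coercive, and it decreases on $(-\infty,M]$. As $M\to\infty$, it tends to $\log(1+e^{-x})$. At $c=0$, the excess loss of $(\gamma,\zeta)$ is
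\[
\frac1{2N}\sum_{j=1}^N\big\{k_M(u_j^\top\gamma-\zeta)+k_M(u_j^\top\gamma+\zeta)\big\},
\]
which is coercive and is minimized over $\zeta$ at $0$.

Take $\delta=(\log2)/(2N)$. For large $M$ we have $k_M(0)>N\delta$, so every $\gamma\in\Gamma(\delta)$ satisfies $u_j^\top\gamma>0$ for all $j$. Thus $\Gamma(\delta)$ is regular and lies in $\CC$. Conversely, let $\gamma$ be interior to $\CC$, and choose $a>0$ so large that $\log(1+e^{-au_j^\top\gamma})<\delta$ for all $j$. Then $a\gamma\in\Gamma(\delta)$ for all large $M$. Applying this to a finite net of directions shows that the directions of $\Gamma(\delta)$ converge to those of $\Gamma$.

Fix a large $M$ and let $c\downarrow0$. The excess loss converges pointwise by dominated convergence, and hence locally uniformly by convexity. Its limit is coercive with minimum $0<\delta$, so the sublevel sets converge in the Hausdorff metric. Both regularity and the approximation therefore persist for small $c>0$. Finally, replacing $\Z_c$ by $\Z=f^{(A)}(\X)+\epsilon/c$ only rescales $\Gamma(\delta)$. \hfill$\square$

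\end{document}
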